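\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A short proof of the convergence rates in estimating\\
the dimensionality of curve time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time series of curves are often driven by finitely many components, whose number
can be read from the spectrum of an operator built from lagged autocovariances.
The main theorem of Fonseca and Pinheiro states that, for aggregate data, this
operator, its nonzero eigenvalues and its eigenfunctions are estimated at rate
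$n^{-1/2}$, and its null eigenvalues at rate $n^{-1}$. We give a short,
self-contained proof. The operator is factored as $A^*A$, one variance
computation controls the estimator of $A$, and elementary Hilbert space geometry
does the rest. Both eigenvalue rates come from the same inequality. The proof
covers the estimated mean, needs second instead of fourth moments, and uses a
weaker mixing condition.
\end{abstract}

\section{Introduction}
\label{Sec:intro}

Curves recorded one after another in time, such as yearly fertility profiles or
daily densities of asset returns, have become routine statistical material.
General accounts are given by \cite{ramsay} and \cite{bosq}. Each observation
lives in an infinite-dimensional space, but the serial dependence is often carried
by a few directions. One then wishes to know how many there are and where they
point.

\cite{hall} treat this question for independent curves, with a noise that shrinks
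as the sample grows. \cite{bathia} allow a fixed noise level by working with
lagged autocovariances, on which white noise has no effect. Their estimators
converge at rate $n^{-1/2}$ for nonzero eigenvalues and at rate $n^{-1}$ for null
ones. \cite{fonseca} compute these estimators in a wavelet basis and extend them
to aggregate data. Their Theorem~1, which contains Theorem~1 of \cite{bathia} as a
special case, is our subject.

The existing proof views the estimated operator as an operator-valued von Mises
statistic, and requires a moment bound for such statistics under mixing. It is
written for a known mean. Later versions of the theorem, for vectors of fixed
dimension \citep[Proposition~1]{lamyao} and for abstract Hilbert spaces
\citep{horta}, refer back to it. A second route, common in high dimensions, bounds
the operator error by the autocovariance errors and then applies a perturbation
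theorem for invariant subspaces \citep{lyb,chang}. The operator error is of order
$n^{-1/2}$, so on this route the rate $n^{-1}$ calls for a further argument
\citep{lamyao,guo}.

Here we compare the square roots of the eigenvalues. This gives
\[
|\hat\theta_j-\theta_j|\le 2\sqrt{\theta_j}\,\Delta+\Delta^2\qquad\text{for every } j,
\]
where $\theta_j$ and $\hat\theta_j$ are the true and estimated eigenvalues and
$\Delta=O_p(n^{-1/2})$ is the error in the autocovariances. The fast rate is the
case $\theta_j=0$. A second inequality handles all the eigenfunctions at once.
Beyond basic facts about Hilbert--Schmidt norms and the diagonalization of
symmetric operators of finite rank, everything that is used is proved below.

The ingredients are classical, and only their assembly into a proof of this
theorem is claimed here. The comparison of square roots is the singular value form
of the inequality of \cite{weyl}. It is a standard tool for low-rank models
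\citep[see, e.g.,][]{liao}, and the rate $n^{-1}$ for squared null singular values
is familiar from rank tests \citep{robin}. Stacking several autocovariances into
one matrix and studying its singular values is done for tensor factor models
\citep{cyz,han}. Our operator bound is the one used by \cite{lyb}. The
eigenfunction bound is the one-vector residual argument behind \cite{davis} and
\citet[Lemma~4.3]{bosq}, and the covariance inequality for $\psi$-mixing is
textbook material \citep{doukhan}.

Section~\ref{Sec:model} recalls the model, and Section~\ref{Sec:factor} defines
and factors the estimator. The proof occupies Section~\ref{Sec:theory}.
Section~\ref{Sec:example} works out an example, and Section~\ref{Sec:discussion}
closes with some comments.

\section{Functional dimension estimation}
\label{Sec:model}

Let $I\subset\mathbb{R}$ be compact, and let $L^2=L^2(I)$ have inner product
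$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We identify a kernel with its
integral operator, and write $\|\cdot\|_{\cS}$ for the Hilbert--Schmidt norm. The
kernel $f(u)g(v)$ is denoted by $f\otimes g$, so that
$\|f\otimes g\|_{\cS}=\|f\|\,\|g\|$.

We observe $Y_1,\ldots,Y_n$ from the process
\[
Y_t=X_t+\varepsilon_t,\qquad X_t=\mu+\sum_{j=1}^d\xi_{tj}\varphi_j,
\qquad t\in\mathbb{Z}.
\]
Here $X_t$ and $\varepsilon_t$ are random elements of $L^2$ with finite second
moments, and $\mu=\e X_t$. The orthonormal functions $\varphi_1,\ldots,\varphi_d$
span a space $\mathscr{M}$. The noise curves $\varepsilon_t$ are centered and
uncorrelated with each other. The autocovariances
\[
M_k(u,v)=\cov\{X_t(u),X_{t+k}(v)\}
\]
are assumed free of $t$. Each $M_k$ is a linear combination of the
$\varphi_i\otimes\varphi_j$, so its range lies in $\mathscr{M}$.

\section{Factorization for aggregate data}
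\label{Sec:factor}

Fix integers $\delta\ge1$ and $p\ge2\delta-1$, and real weights
$\omega_0,\ldots,\omega_{\delta-1}$. The aggregate curves are
$\sum_a\omega_aY_{t-a}$. With $N=n-p-\delta+1$ and
$\bar Y=n^{-1}\sum_{t=1}^nY_t$, put
\[
\hat M_k=\frac1N\sum_{t=1}^N(Y_t-\bar Y)\otimes(Y_{t+k}-\bar Y),\qquad 1\le k\le p.
\]
For $\delta\le k\le p-\delta+1$, the aggregate autocovariance and its estimator are
\[
\cM_k=\sum_{a,b=0}^{\delta-1}\omega_a\omega_bM_{k+a-b},\qquad
\hat\cM_k=\sum_{a,b=0}^{\delta-1}\omega_a\omega_b\hat M_{k+a-b},
\]
and they involve only the lags $1,\ldots,p$. The operators of \cite{fonseca} are
\[
\cK=\sum_{k=\delta}^{p-\delta+1}\cM_k\cM_k^*,\qquad
\hat\cK=\sum_{k=\delta}^{p-\delta+1}\hat\cM_k\hat\cM_k^*.
\]
Taking $\delta=1$ and $\omega_0=1$ gives those of \cite{bathia}. Wavelets serve to
compute the spectrum of $\hat\cK$, and do not enter the theorem.

Both operators are nonnegative and of finite rank. Hence $L^2$ has orthonormal
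bases $\{\psi_j\}$ and $\{\hat\psi_j\}$ with
\[
\cK\psi_j=\theta_j\psi_j,\quad\theta_1\ge\theta_2\ge\cdots\ge0,\qquad
\hat\cK\hat\psi_j=\hat\theta_j\hat\psi_j,\quad
\hat\theta_1\ge\hat\theta_2\ge\cdots\ge0.
\]
Any such bases may be used, subject to the usual sign convention
$\langle\hat\psi_j,\psi_j\rangle\ge0$ for $j\le d$.

Now stack the lags. Let $m=p-2\delta+2$, and define $A,\hat A:L^2\to(L^2)^m$ by
\[
Af=(\cM_k^*f)_{k=\delta}^{p-\delta+1},\qquad
\hat Af=(\hat\cM_k^*f)_{k=\delta}^{p-\delta+1}.
\]
Then $\cK=A^*A$ and $\hat\cK=\hat A^*\hat A$. The one random quantity we have to
control is
\begin{equation}
\Delta:=\|\hat A-A\|_{\cS}
=\Big(\sum_k\|\hat\cM_k-\cM_k\|_{\cS}^2\Big)^{1/2}
\le\sqrt m\,\Big(\sum_a|\omega_a|\Big)^2\max_{1\le k\le p}\|\hat M_k-M_k\|_{\cS}.
\label{E:Delta}
\end{equation}

\section{Theoretical results}
\label{Sec:theory}

Proposition~\ref{P:geometry} is deterministic, and bounds every error of interest
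in terms of $\Delta$. Proposition~\ref{P:variance} supplies the order of $\Delta$.
The theorem follows by putting the two together.

\begin{prop}
\label{P:geometry}
Let $\eta=2\sqrt{\theta_1}\,\Delta+\Delta^2$. For every sample and every $j\ge1$,
\begin{align}
\|\hat\cK-\cK\|_{\cS}&\le\eta,\label{E:operator}\\
|\hat\theta_j-\theta_j|&\le2\sqrt{\theta_j}\,\Delta+\Delta^2\le\eta,\label{E:values}\\
\sum_{i\ge1}(\theta_i-\theta_j)^2\langle\psi_i,\hat\psi_j\rangle^2&\le4\eta^2.
\label{E:vectors}
\end{align}
\end{prop}

\begin{proof}
With $R=\hat A-A$ we have $\hat\cK-\cK=A^*R+R^*A+R^*R$. The operator norm of $A$
is $\sqrt{\theta_1}$, and (\ref{E:operator}) follows.

The span of $\hat\psi_1,\ldots,\hat\psi_j$ has dimension $j$, so it contains a
unit vector $f$ orthogonal to $\psi_1,\ldots,\psi_{j-1}$. For this vector,
$\|\hat Af\|^2=\langle\hat\cK f,f\rangle\ge\hat\theta_j$ and
$\|Af\|^2=\langle\cK f,f\rangle\le\theta_j$. Thus
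\[
\hat\theta_j^{1/2}\le\|\hat Af\|\le\|Af\|+\Delta\le\theta_j^{1/2}+\Delta.
\]
Exchanging the roles of $A$ and $\hat A$, we get
$|\hat\theta_j^{1/2}-\theta_j^{1/2}|\le\Delta$. Multiplying by
$\hat\theta_j^{1/2}+\theta_j^{1/2}\le2\theta_j^{1/2}+\Delta$ gives
(\ref{E:values}).

By Parseval's identity, the left side of (\ref{E:vectors}) is the squared norm of
\[
\cK\hat\psi_j-\theta_j\hat\psi_j
=(\cK-\hat\cK)\hat\psi_j+(\hat\theta_j-\theta_j)\hat\psi_j.
\]
Each term on the right has norm at most $\eta$, by (\ref{E:operator}) and
(\ref{E:values}).
\end{proof}

Write $\cF_r^s=\sigma(Y_t:r\le t\le s)$. The $\psi$-mixing coefficients of
$\{Y_t\}$ are
\[
\psi(l)=\sup\left\{\Big|\frac{P(F\cap G)}{P(F)P(G)}-1\Big|:\
F\in\cF_{-\infty}^0,\ G\in\cF_l^\infty,\ P(F)P(G)>0\right\},\qquad l\ge1.
\]

\begin{prop}
\label{P:variance}
Let $\{Y_t\}$ be strictly stationary with $\sum_{l\ge1}\psi(l)<\infty$, and let
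$X_s$ and $\varepsilon_t$ be uncorrelated for all $s,t$. Then
$\Delta=O_p(n^{-1/2})$.
\end{prop}

\begin{proof}
Let $U$ and $V$ be square integrable elements of a separable Hilbert space,
measurable with respect to $\cF_{-\infty}^s$ and $\cF_{s+l}^\infty$ respectively.
Then
\begin{equation}
|\e\langle U,V\rangle-\langle\e U,\e V\rangle|\le\psi(l)\,\e\|U\|\,\e\|V\|.
\label{E:cov}
\end{equation}
Indeed, if $U$ and $V$ take finitely many values, the difference on the left is
\[
\sum_{u,v}\langle u,v\rangle\{P(U=u,V=v)-P(U=u)P(V=v)\},
\]
and the definition of $\psi(l)$ applies to each term. The general case follows by
approximation in mean square.

Fix $1\le k\le p$. Neither $\hat M_k$ nor $M_k$ changes when $\mu$ is subtracted
from the curves, so we may take $\mu=0$. Applying (\ref{E:cov}) to
$\min(\|Y_0\|^2,c)$ and $\min(\|Y_k\|^2,c)$ and letting $c\to\infty$, we find
\[
\e\|Y_0\otimes Y_k\|_{\cS}^2\le\{1+\psi(k)\}(\e\|Y_0\|^2)^2<\infty.
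\]
Also $\e(Y_t\otimes Y_{t+k})=M_k$, since the noise is uncorrelated over time and
with the signal.

Let $Z_t$ stand for either $Y_t$ or $Y_t\otimes Y_{t+k}-M_k$, the latter with the
Hilbert--Schmidt inner product. In both cases $Z_t$ is stationary, centered,
square integrable and $\cF_t^{t+p}$-measurable. Use the Cauchy--Schwarz inequality
at lags $|h|\le p$ and (\ref{E:cov}) at the other lags. For every $r\ge1$ this
gives
\begin{equation}
\e\Big\|\frac1r\sum_{t=1}^rZ_t\Big\|^2
\le\frac1r\sum_{h\in\mathbb{Z}}|\e\langle Z_0,Z_h\rangle|
\le\frac{\e\|Z_0\|^2}{r}\Big\{2p+1+2\sum_{l\ge1}\psi(l)\Big\}.
\label{E:variance}
\end{equation}
Finally, with $\bar Y_{(k)}=N^{-1}\sum_{t=1}^NY_{t+k}$,
\begin{equation}
\hat M_k-M_k=\frac1N\sum_{t=1}^N(Y_t\otimes Y_{t+k}-M_k)
-\bar Y_{(0)}\otimes\bar Y-\bar Y\otimes\bar Y_{(k)}+\bar Y\otimes\bar Y.
\label{E:center}
\end{equation}
By (\ref{E:variance}), stationarity and Markov's inequality, every average on the
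right is $O_p(n^{-1/2})$ in norm. So the first term is $O_p(n^{-1/2})$ and the
other three are $O_p(n^{-1})$. Now apply (\ref{E:Delta}).
\end{proof}

\begin{theorem}[\citealp{fonseca}, Theorem 1]
\label{T:main}
Assume that:
\begin{itemize}
\item[C1.] $\{Y_t\}$ is strictly stationary and
$\sum_{l\ge1}l\,\psi^{1/2}(l)<\infty$;
\item[C2.] $\e\|Y_t\|^4<\infty$;
\item[C3.] $\theta_1>\cdots>\theta_d>0=\theta_{d+1}=\cdots$;
\item[C4.] $X_s$ and $\varepsilon_t$ are uncorrelated for all $s,t$.
\end{itemize}
Then, as $n\to\infty$:
\begin{itemize}
\item[(i)] $\|\hat\cK-\cK\|_{\cS}=O_p(n^{-1/2})$;
\item[(ii)] $|\hat\theta_j-\theta_j|=O_p(n^{-1/2})$ and
$\|\hat\psi_j-\psi_j\|=O_p(n^{-1/2})$ for $j\le d$;
\item[(iii)] $\hat\theta_j=O_p(n^{-1})$ for $j>d$;
\item[(iv)] if $\{\psi_i:i>d\}$ is any complete orthonormal system of
$\mathscr{M}^\perp$ and $f_j=\sum_{i>d}\langle\psi_i,\hat\psi_j\rangle\psi_i$,
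then for $j>d$
\[
\Big\|\sum_{i=1}^d\langle\psi_i,\hat\psi_j\rangle\psi_i\Big\|
=\|\hat\psi_j-f_j\|=O_p(n^{-1/2}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Condition C1 implies $\sum_l\psi(l)<\infty$. By Proposition~\ref{P:variance}, both
$\Delta$ and $\eta$ are $O_p(n^{-1/2})$. Hence (\ref{E:operator}) gives (i), and
(\ref{E:values}) gives the first half of (ii). For $j>d$, inequality
(\ref{E:values}) reads $\hat\theta_j\le\Delta^2$, which gives (iii).

By C3, the functions $\psi_1,\ldots,\psi_d$ lie in the range of $\cK$, and so in
the $d$-dimensional space $\mathscr{M}$. They therefore span $\mathscr{M}$, and
$\cK$ vanishes on $\mathscr{M}^\perp$. Thus the system in (iv) completes them to
an eigenbasis of $\cK$. Let $g=\min_{i\le d}(\theta_i-\theta_{i+1})>0$. Unequal
eigenvalues differ by at least $g$, so (\ref{E:vectors}) yields
\[
s_j:=\sum_{i:\,\theta_i\ne\theta_j}\langle\psi_i,\hat\psi_j\rangle^2
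\le4\eta^2/g^2=O_p(n^{-1}).
\]
If $j>d$, the sum runs over $i\le d$. Then $s_j$ is the square of both norms in
(iv), which proves (iv). If $j\le d$, the sum runs over $i\ne j$. Then
$s_j=1-c^2$ with $c=\langle\psi_j,\hat\psi_j\rangle\in[0,1]$, and
$\|\hat\psi_j-\psi_j\|^2=2(1-c)\le2s_j$. This completes (ii).
\end{proof}

The proof gives somewhat more than the statement. Condition C2 was never used, and
the series in C1 may be replaced by $\sum_l\psi(l)$. All the bounds are uniform in
$j$, and the gap $g$ is needed only for the eigenfunctions.

\section{Example}
\label{Sec:example}

This section is not needed for the proof. It shows that the rate in (iii) is
exact, and explains why one step of the earlier argument had to be replaced.

Take $d=\delta=p=1$ and $\omega_0=1$. Let $X_t=\xi_t\varphi_1$ and
$\varepsilon_t=z_t\zeta$, where $\zeta$ is a unit vector orthogonal to
$\varphi_1$. Let $\{\xi_t\}$ be the stationary symmetric Markov chain on
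$\{-1,1\}$ with $\e\xi_t\xi_{t+1}=\rho\in(0,1)$. Let the $z_t$ be independent fair
signs, independent of this chain. The $l$-step transition probabilities of
$(\xi_t,z_t)$ are $(1\pm\rho^l)/4$, so $\psi(l)\le\rho^l$. Conditions C1--C4 hold,
with $M_1=\rho\,\varphi_1\otimes\varphi_1$ and $\theta_1=\rho^2$.

Let $(\hat m_{ij})$ be the $2\times2$ matrix of $\hat M_1$ in the basis
$\varphi_1,\zeta$. Its off-diagonal entries are $O_p(n^{-1/2})$ by
Proposition~\ref{P:variance}. Each of the sequences $\{\xi_t\xi_{t+1}\}$ and
$\{z_tz_{t+1}\}$ is independent and identically distributed. Hence
(\ref{E:center}) and the central limit theorem give
\[
\sqrt n\,(\hat m_{11}-\rho)\Rightarrow\mathcal{N}(0,1-\rho^2),\qquad
\sqrt n\,\hat m_{22}\Rightarrow\mathcal{N}(0,1).
\]
Now $\hat\theta_1\hat\theta_2=(\hat m_{11}\hat m_{22}-\hat m_{12}\hat m_{21})^2$,
and $\hat\theta_1\to\rho^2$ in probability. It follows that
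$n\hat\theta_2\Rightarrow\chi^2_1$, so (iii) cannot be improved.

In the arXiv version of \cite{fonseca}, parts (iii) and (iv) are derived from an
estimate that here reads
$\e\|\hat M_1\hat M_1^*-\hat M_1M_1^*\|_{\cS}^2=O(n^{-2})$; compare Remark~4(c) of
\cite{bathia}. The $(1,1)$ entry of this difference is
\[
\hat m_{11}(\hat m_{11}-\rho)+\hat m_{12}^2=\rho(\hat m_{11}-\rho)+O_p(n^{-1}),
\]
which has exact order $n^{-1/2}$. That estimate therefore fails, although the
theorem is true. The first-order error vanishes for the null eigenvalues, as the
factor $\sqrt{\theta_j}$ in (\ref{E:values}) shows, but not for the operator as a
whole.

\section{Discussion}
\label{Sec:discussion}

We have proved all four parts of the theorem of \cite{fonseca}, and with it the
theorem of \cite{bathia}. The probabilistic work reduces to the variance of a
sample mean, so von Mises statistics are not needed. The spectral work reduces to
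a dimension count and Parseval's identity, so no theorem on invariant subspaces is
needed either. Null and nonzero eigenvalues share one argument, and so do their
eigenfunctions. Aggregation affects only the constant in (\ref{E:Delta}).

Mixing is used only to make the series $\sum_h|\e\langle Z_0,Z_h\rangle|$ in
(\ref{E:variance}) finite. The same proof therefore applies under any other
dependence condition with this property. More generally,
Proposition~\ref{P:geometry} turns a rate $a_n\to0$ for the autocovariances into
the rate $a_n$ in (i), (ii) and (iv), and the rate $a_n^2$ in (iii).

\end{document}
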